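# Sharp Competitive Ratios for Online Multidimensional Knapsack with Small or Divisible Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online multidimensional knapsack problem (OMdKP) with capacities $C_1\le\dots\le C_m$ and item unit values in $[1,\theta]$. Its optimal competitive ratio for small items was known to be $\Theta(\log\theta\alpha)$, where $\alpha=\sum_jC_j/C_1$. For divisible or vanishingly small items, we determine this ratio up to an absolute *additive* constant. For every capacity vector it equals
$$\ln(\theta\alpha H)+O(1),\qquad H=\sum_{k=1}^m\frac{C_1}{C_1+\dots+C_k}.$$
For equal capacities we also find the constant: the ratio is $1+\ln(\theta m)+\ln\ln m+o(1)$ as $m\to\infty$, uniformly in $\theta$. Our algorithm is deterministic, and these lower bounds hold for randomized algorithms. The algorithm also handles indivisible items that use at most a known fraction $\varepsilon<1$ of each capacity. When $1/\varepsilon$ is a fixed integer, its ratio has the best exponent of $\theta\alpha$ possible for a deterministic algorithm.

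## 1 INTRODUCTION

In the online knapsack problem, items arrive one at a time and each must be admitted or declined on arrival. With one dimension, infinitesimal items and unit values in $[1,\theta]$, the optimal competitive ratio is exactly $1+\ln\theta$ [12].

Applications such as virtual machine allocation consume several resources at once. Yang, Zeynali, Hajiesmaili, Sitaraman and Towsley [10] modeled them by OMdKP. Their main theorem gives an exponential reservation policy with competitive ratio at most
$$\max\Big\{12,\ \frac{4\log_2(\theta\alpha)}{1-2\varepsilon\log_2(\theta\alpha)}\Big\}+1,\tag{1}$$
provided that the normalized item weights are at most $\varepsilon<\min\{1/3,\,1/(2\log_2\theta\alpha)\}$. They also give an $\Omega(\log\theta\alpha)$ lower bound. Later work [1, 9] extends the model and likewise gives bounds up to a constant factor.

It is natural to guess that the exact answer is $1+\ln(\theta\alpha)$. We show that this is always a lower bound, but that it can fall short by an unbounded amount. The missing term is $\ln H+O(1)$, where $H$ is a harmonic sum of the capacities that lies between $1$ and $1+\ln m$.

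The idea of our algorithm is to apply an exponential reservation function to a *discounted* utilization. The discount depends on how much of each admitted item falls on lightly used dimensions. Our lower bounds assign fluctuating fair prices to the dimensions and offer bundles at those prices.

**Contributions.** Let $\mathsf{CR}^*$ be the optimal ratio for divisible items, or for indivisible items in the limit $\varepsilon\to0$. We prove the following (Corollary 6).

- For every capacity vector and every $\theta$, we have $-2\le \mathsf{CR}^*-\ln(\theta\alpha H)\le4$. As $H\to\infty$, this window narrows to $[-o(1),\,1+o(1)]$.
- Over all capacity vectors with given $m$ and $\alpha$, the worst value of $\mathsf{CR}^*$ is $1+\ln(\theta\alpha)+\ln\ln m+o(1)$ as $m\to\infty$. The error is uniform in $\theta$ and $\alpha$.

In particular, the coefficient of $\ln(\theta\alpha)$ for small items falls from $4/\ln 2\approx5.77$ in (1) to the optimal value $1$. We also replace the restriction on $\varepsilon$ in (1) by $\varepsilon<1$ (Theorem 1).

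## 2 THE ONLINE MULTIDIMENSIONAL KNAPSACK PROBLEM

**Problem Statement.** A knapsack has $m\ge2$ dimensions with capacities $0<C_1\le\dots\le C_m$. Item $i$ has a value $v_i$ and weights $w_{i,j}\ge0$, not all zero, satisfying
$$\sum_jw_{i,j}\le v_i\le\theta\sum_jw_{i,j}.\tag{2}$$
When item $i$ arrives, the algorithm irrevocably chooses $x_i\in\{0,1\}$ in the *integral* model, or $x_i\in[0,1]$ in the *fractional* model. It maximizes $\sum_iv_ix_i$ subject to $\sum_iw_{i,j}x_i\le C_j$ for all $j$.

**Additional Notation and Assumptions.** We scale weights and values so that $C_1=1$, and write
$$S_k=C_1+\dots+C_k,\qquad \alpha=S_m,\qquad T=\theta\alpha,\qquad H=\sum_{k=1}^m\frac1{S_k}.$$
Since $S_k\ge k$, we have $1\le H\le1+\ln m$. By (2), every feasible solution has value at most $T$.

Let $a_{i,j}=w_{i,j}/C_j$ be the normalized weights, and let $u_j=\sum_ix_ia_{i,j}$ be the current utilization of dimension $j$. In the integral model we assume $a_{i,j}\le\varepsilon$. The algorithm knows the capacities, $\theta$ and $\varepsilon$. We write $y_+=\max\{y,0\}$.

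**Competitive Framework.** The competitive ratio of an algorithm is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf{ALG}]$ over inputs fixed in advance. Our upper bounds hold even against the fractional optimum, and our lower bounds use only the integral optimum.

The symbol $\mathsf{CR}^*$ denotes the infimum of achievable ratios in the fractional model, or the limit of that infimum as $\varepsilon\to0$ in the integral model. Our statements about $\mathsf{CR}^*$ hold under either reading, with or without randomization.

## 3 AN ONLINE ALGORITHM FOR OMdKP

### 3.1 Online Algorithm

*3.1.1 Warm-up: Where $H$ Comes From.* The following intuition is not used in the proofs. An unused dimension starts at price zero, so multiplicative updates need an additive push to get its price moving. A push of size $\mu$ costs about $\ln(1/\mu)$ in the competitive ratio.

We pay for the push by slowing the price growth of the dimensions that the same item uses. A dimension needs the push only briefly, and we show that the total slowdown of any one dimension is about $\mu H$. This suggests taking $\mu=1/H$.

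*3.1.2 The Discounted Reservation Policy* (DisRP). Put $L=\ln(1+H)$ and
$$c_0=1+\ln T+L+\frac{3L}{H}.\tag{3}$$
Since $L\ge H/(1+H)$, we have $c_0>2$. The reservation function is
$$\psi(z)=\begin{cases}(e^z-1)/H,&0\le z\le L,\\ e^{z-L},&z\ge L.\end{cases}$$
It is continuous and increasing, and
$$\psi'(z)=\psi(z)+\frac{\mathbf 1[z<L]}{H}\quad(z\ne L),\qquad \psi^{-1}(y)=L+\ln y\quad(y\ge1).\tag{4}$$

The algorithm has a parameter $c\ge2$ and a state $z\in\mathbb R_+^m$, initially zero. We regard $\psi(z_j)$ as the price of all of dimension $j$. For an arriving item with value $v$ and normalized weights $a$, and for $s\ge0$, define
$$P(s)=\sum_j\psi(z_j+sa_j),\qquad F(s)=\sum_ja_j\psi(z_j+sa_j),$$
$$G(s)=\max\{v,F(s)\},\qquad \lambda(s)=\frac1{H\,G(s)}\sum_{k:\ z_k+sa_k<L}a_k.$$
Thus $P$ is the total price and $F$ is the admission cost. By (2),
$$\sum_ka_k\le\sum_kC_ka_k\le v\le G(s),\tag{5}$$
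so $0\le\lambda\le1$. For $x\in[0,1]$, define $\sigma(x)$ by
$$\int_0^{\sigma(x)}(1+\lambda(s))\,ds=cx.\tag{6}$$

> **Algorithm 1.** DisRP with $c=c_0/(1-\varepsilon)$, on arrival of an item
>
> 1. **Decision:** Admit the item if and only if $P(0)<T$ and $F(0)\le v$.
> 2. **Discounted update:** If it is admitted, set $z\leftarrow z+\sigma(1)\,a$.

### 3.2 Competitive Analysis

*3.2.1 Main Result.* Define
$$\Gamma_\varepsilon(y)=\frac1\varepsilon\Big(\exp\frac{\varepsilon y}{1-\varepsilon}-1\Big).$$

**Theorem 1.** *For every capacity vector, every $\theta\ge1$ and every $\varepsilon\in(0,1)$, DisRP is feasible and has competitive ratio at most $\Gamma_\varepsilon(c_0)$.*

**Remarks.** (1) If $\varepsilon c_0\le1$, then $\Gamma_\varepsilon(c_0)=c_0+O(\varepsilon\ln^2T)$. In particular, the bound tends to $c_0$ as $\varepsilon\to0$.

(2) As $T\to\infty$, we have $c_0=(1+o(1))\ln T$. Hence the bound is at most $(1.2+o(1))\ln T$ throughout the range of $\varepsilon$ allowed in (1).

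*3.2.2 Proofs.* We prove two lemmas for general fractions $x$, so that they also apply in Section 5. The first bounds the total discount.

**Lemma 1.** *Suppose fractions $x_i\in[0,1]$ of some items are admitted, each with the update $z\leftarrow z+\sigma(x_i)a_i$. Then, for every $j$,*
$$c\,u_j\le z_j+1+3L/H.$$

*Proof.* Concatenate the updates into one piecewise linear path $z(s)$, so that $z'(s)=a(s)$ is the weight vector of the current item. Define $G$ and $\lambda$ along this path. By (6),
$$c\,u_j=\int a_j(1+\lambda)\,ds=z_j+\frac IH,\qquad\text{where}\quad I=\int\sum_{k:\ z_k(s)<L}\frac{a_j(s)\,a_k(s)}{G(s)}\,ds.$$
Call a pair $(s,k)$ *late* if $z_j(s)\ge2L+\ln S_k$, and *early* otherwise.

*Late pairs.* By (4), a late pair satisfies $G\ge a_j\psi(z_j)\ge a_j(1+H)S_k$. Also $\int a_k\mathbf 1[z_k<L]\,ds\le L$, because $z_k'=a_k$. So the late pairs contribute at most
$$\sum_k\frac{L}{(1+H)S_k}\le L$$
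to $I$.

*Early pairs.* If some pair at time $s$ is early, let $\kappa(s)$ be the least $k$ for which $(s,k)$ is early. The capacities are sorted, so (5) gives $\sum_{k\ge\kappa}a_k\le G/C_\kappa$. The early pairs therefore contribute at most $\int dz_j/C_\kappa$.

We have $\kappa=1$ while $z_j<2L$. For $k\ge2$, we have $\kappa=k$ while $z_j$ lies in an interval of length $\ln(S_k/S_{k-1})\le C_k/S_{k-1}$. The contribution is thus at most
$$2L+\sum_{k\ge2}\frac1{S_{k-1}}\le2L+H.$$
Together, $I\le3L+H$. ∎

The second lemma bounds the growth of a dual solution. For the current item, let
$$Y(x)=\int_0^x\big(v-F(\sigma(x'))\big)_+\,dx',\qquad D(x)=P(\sigma(x))-P(0)+Y(x).$$
Both functions are Lipschitz on $[0,1]$.

**Lemma 2.** *For almost every $x\in[0,1]$, we have $D'(x)\le c\,G(\sigma(x))$.*

*Proof.* By (4), $P'=F+\lambda G$. By (6), $\sigma'=c/(1+\lambda)$. Moreover $(v-F)_+=G-F$. Therefore
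$$D'=c\,\frac{F+\lambda G}{1+\lambda}+G-F=cG-(G-F)\Big(\frac c{1+\lambda}-1\Big)\le cG,$$
since $c\ge2\ge1+\lambda$. ∎

**A proof of Theorem 1.** Just before an admission, $\psi(z_j)<T$ and hence $z_j<L+\ln T$ for every $j$. Lemma 1 then gives $u_j\le c_0/c=1-\varepsilon$, so the item fits.

For an admitted item, $F(0)\le v$ and $a_j\le\varepsilon$ imply
$$G(\sigma(x))\le v+\varepsilon\big(P(\sigma(x))-P(0)\big)\le v+\varepsilon D(x).$$
Lemma 2 and Grönwall's inequality yield $D(1)\le v(e^{\varepsilon c}-1)/\varepsilon=v\,\Gamma_\varepsilon(c_0)$.

Let $p_j$ be the final price of dimension $j$, and let $y_i=Y(x_i)$ for item $i$. Summing over the admitted items gives
$$\sum_jp_j+\sum_iy_i\le\Gamma_\varepsilon(c_0)\,\mathsf{ALG}.$$
It remains to show that
$$\mathsf{OPT}\le\sum_jp_j+\sum_iy_i.\tag{7}$$

**Case 1:** $\sum_jp_j\ge T$. Then (7) follows from $\mathsf{OPT}\le T$.

**Case 2:** $\sum_jp_j<T$. Prices never decrease, so every declined item satisfies $v_i<\sum_ja_{i,j}p_j$. For the same reason, every admitted item satisfies $y_i\ge v_i-\sum_ja_{i,j}p_j$. Thus $v_i\le y_i+\sum_ja_{i,j}p_j$ for all $i$. Multiplying by the fractions of any feasible solution and summing proves (7). ∎

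## 4 LOWER BOUNDS FOR OMdKP

### 4.1 Main Results

Theorems 2 and 3 apply to randomized algorithms, both in the fractional model and in the integral model with any $\varepsilon>0$.

**Theorem 2.** *For every capacity vector and every $\theta\ge1$, every online algorithm has competitive ratio at least $1+\ln T$. If $H\ge e^3$, its ratio is also at least*
$$\ln(TH)+\ln\Big(1-\frac3H\Big)+\ln\Big(1-\frac{2+3\ln H}{H}\Big).\tag{8}$$

**Theorem 3.** *Suppose $C_1=\dots=C_\ell$, where $\ell$ exceeds an absolute constant. Then every online algorithm has competitive ratio at least*
$$1+\ln T+\ln\ln\ell-O\Big(\frac{\ln\ln\ell}{\sqrt{\ln\ell}}\Big),$$
*where the implied constant is absolute.*

**Theorem 4.** *If $1/\varepsilon\ge2$ is an integer, every deterministic algorithm in the integral model has competitive ratio at least $\Gamma_\varepsilon(\ln T)$.*

**Remark.** For any such fixed $\varepsilon$, Theorems 1 and 4 show that the optimal deterministic ratio is $T^{\varepsilon/(1-\varepsilon)+o(1)}$ as $T\to\infty$. Theorem 4 is a standard type of argument, and we prove it in Appendix A.

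### 4.2 Adversaries from Fair Prices

**Bundles.** Fix $r<m$. Call dimensions $1,\dots,r$ *active*, and let $R=\alpha-S_r$ be the capacity of the others. For a nonempty set $J$ of active dimensions, write $C(J)=\sum_{j\in J}C_j$.

For $y\ge C(J)$, the *bundle* $(J,y)$ has value $y$. Its weight is $C_j$ in each $j\in J$, zero in the other active dimensions, and
$$\big(y/\theta-C(J)\big)_+\,C_k/R$$
in each dimension $k>r$. Its aggregate weight is $\max\{C(J),y/\theta\}$, so it satisfies (2). We release a bundle as many identical items, each with normalized weights at most $\varepsilon$.

Bundles with disjoint sets $J$ fit together whenever their total value is at most $\theta R$. When $r=1$, the bundle $(\{1\},y)$ fits for every $y\in[1,T]$.

**Price processes.** Fix a *ceiling* $B$ and a *mesh* $\delta>0$. A *price process* is a random sequence $X_0=0,X_1,\dots$ in $[0,B]^r$, independent of the algorithm. It almost surely ends after finitely many steps, with every coordinate in $\{0,B\}$. Each step has one of two types, chosen according to the past.

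- In an *opening* step, a previously unopened dimension $j$ receives a price $\xi_j>0$. The other prices stay fixed.
- In a *fair* step, $\mathbb E[X_{t+1}\mid\text{past}]=X_t$, and no price rises by more than $\delta$.

Put $\xi_j=0$ if $j$ is never opened. Write $X_j^*=\max_tX_{t,j}$ and $X_t(J)=\sum_{j\in J}X_{t,j}$. After step $t$, the adversary releases every bundle $(J,X_t(J))$ with $X_t(J)\ge C(J)$. We call the process *realizable* if $\mathsf{OPT}\ge\sum_jX_j^*$ almost surely.

**Lemma 3.** *Given a realizable price process, every randomized fractional algorithm has competitive ratio at least*
$$\frac{\mathbb E\sum_j\xi_j\big(1+\ln(B/\xi_j)\big)-r\delta}{\mathbb E\sum_j\xi_j},$$
*where terms with $\xi_j=0$ are zero.*

*Proof.* Fix the algorithm's random bits. Let $A_{t,j}$ be the fraction of active dimension $j$ that it fills with items released after step $t$. Its profit from those items is exactly $\sum_jA_{t,j}X_{t,j}$.

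Each price is a bounded submartingale, and its final value $X_{\infty,j}$ has mean $\mathbb E\xi_j$. Since $A_{t,j}$ is determined by the first $t$ steps and $\sum_tA_{t,j}\le1$,
$$\mathbb E[\mathsf{ALG}]=\sum_{t,j}\mathbb E[A_{t,j}X_{t,j}]\le\sum_{t,j}\mathbb E[A_{t,j}X_{\infty,j}]\le\mathbb E\sum_j\xi_j.$$

Now condition on the history up to the opening of $j$ at price $\xi$. For $\xi\le y<B$, stop its price when it first exceeds $y$. It is then at most $y+\delta$, and if this never happens it ends at zero. Optional stopping gives $\Pr[X_j^*>y]\ge\xi/(y+\delta)$. So the conditional mean of $X_j^*$ is at least
$$\xi+\xi\ln\frac{B+\delta}{\xi+\delta}\ \ge\ \xi\Big(1+\ln\frac B\xi\Big)-\delta.$$
Summing over $j$ bounds $\mathbb E[\mathsf{OPT}]$ from below. The competitive ratio is at least $\mathbb E[\mathsf{OPT}]/\mathbb E[\mathsf{ALG}]$. ∎

Realizability requires the sum of the price maxima to fit in the knapsack. The following device controls that sum.

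**Lemma 4 (Tournament).** *Let $n$ dimensions have positive prices of total $V\le B'$. There is an almost surely finite sequence of fair steps after which all these prices are zero, except for at most one that equals $B'$. No price exceeds $B'$. Apart from one dimension, their maxima during the sequence sum to at most $V\lceil\log_2n\rceil$. If $B'$ and the initial prices are multiples of $\delta$, then every move is $\pm\delta$.*

*Proof.* In a *duel* between prices $y,y'>0$, repeatedly transfer the amount $\min\{\delta,y,y'\}$ in a uniformly random direction, until one price is zero. From any state, at most $\lceil(y+y')/\delta\rceil$ consecutive losses by the poorer side end the duel. Hence it ends almost surely.

In each round, pair the surviving dimensions, with a bye if needed, and let the pairs duel one after another. A loser's maximum is at most the total of its pair, so the losers of one round contribute at most $V$. After $\lceil\log_2n\rceil$ rounds, one dimension remains. If $V<B'$, it duels a fictitious opponent holding $B'-V$. ∎

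We call this a *tournament with ceiling* $B'$. A dimension that ends at price $B'$ is its *winner*.

### 4.3 Proofs

**A proof of Theorem 2.** For the first bound, take $r=1$. Open dimension 1 at price 1 and run a tournament with ceiling $T$. The bundle $(\{1\},X_1^*)$ is released and fits, so the process is realizable. Lemma 3 gives $1+\ln T$ as $\delta\to0$.

*Choosing the active dimensions.* Now let $H\ge e^3$, and write $M_k=\sum_{i\le k}1/S_i$. Let $r$ be the largest index with
$$S_rC_r^2H^3\le\alpha.\tag{9}$$
Such an index exists because $\alpha\ge m\ge e^{H-1}\ge H^3$, and clearly $r<m$. For $k=r+1$, the failure of (9) gives
$$H-M_r\le\frac1{S_k}+\frac1{C_k}\sum_{i>k}\frac{C_i}{S_i}\le1+\frac{\ln(\alpha/S_k)}{C_k}\le1+\frac{2\ln C_k+3\ln H}{C_k}\le2+3\ln H.\tag{10}$$

Put $d=\lceil\log_2r\rceil$, $V=S_rC_rM_r$ and $B=T(1-3/H)$. Since $S_i\le iC_r$ for $i\le r$,
$$C_rH\ge\sum_{i\le r}\frac1i\ge\frac{d+1}2.$$
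By (9), it follows that $(d+1)V\le2S_rC_r^2H^2\le2\alpha/H$. Hence
$$V\le B,\qquad B+dV\le T(1-1/H)\le\theta R.\tag{11}$$

*The process.* Let $\rho_k=S_k/M_k$. This is the average of the increasing numbers $C_iS_i$, $i\le k$, with weights $1/S_i$. Therefore $1=\rho_1\le\dots\le\rho_r\le C_rS_r$.

In the first phase, a scale $\rho$ climbs from $1$ to $C_rS_r$ along a grid of mesh at most $\delta$ that contains every $\rho_k$. Dimension $k$ is opened when the scale reaches $\rho_k$, and from then on its price is $\rho/S_k$. A move from $\rho$ to the next grid point $\rho'$ succeeds with probability $\rho/\rho'$. On failure, all prices drop to zero and the process ends. These moves are fair steps.

If the scale reaches $C_rS_r$, the prices total $V$. The second phase is then a tournament with ceiling $B$.

*Realizability.* Suppose the process ends in the first phase, at scale $\rho$ with $k$ open dimensions. Their maxima occur simultaneously and total $\rho M_k$, which lies between $S_k$ and $V$. So the bundle $(\{1,\dots,k\},\rho M_k)$ was released, and it fits by (11).

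Otherwise, $X_j^*\ge C_rS_r/S_j\ge C_j$ for every active $j$, so every bundle $(\{j\},X_j^*)$ was released. By Lemma 4, their total value is at most $B+dV$. They fit together by (11).

*The ratio.* Dimension $k$ is opened with probability $1/\rho_k$, at price $1/M_k$. Hence $\mathbb E\xi_k=1/S_k=M_k-M_{k-1}$, with $M_0=0$. As $\delta\to0$, Lemma 3 gives the lower bound
$$\frac1{M_r}\sum_{k\le r}(M_k-M_{k-1})\big(1+\ln(BM_k)\big)\ \ge\ \frac1{M_r}\int_0^{M_r}\big(1+\ln(By)\big)\,dy=\ln(BM_r).$$
Substituting the value of $B$ and using (10) proves (8). ∎

**A proof of Theorem 3.** The previous construction opens its dimensions at unequal prices. We gain a further additive $1$ by opening all but one of them at the same price, about $1/\ln\ell$, over several generations. Set
$$r=\Big\lfloor\frac{\ell}{\ln^2\ell}\Big\rfloor,\qquad d=\lceil\log_2r\rceil,\qquad N=\big\lceil\sqrt{\ln\ell}\,\big\rceil,\qquad K=\Big\lfloor\frac r{(d+2)^N}\Big\rfloor,$$
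$$h=\sum_{k=2}^K\frac1k,\qquad q=\lfloor h\rfloor,\qquad B=\theta R-2dr.$$
Every active dimension has capacity 1. For large $\ell$, we have $2\le q\le d$, $Kq\le r$ and $B\ge(N+1)r$. Since $\alpha\ge\ell$, we also have
$$q=\ln\ell-O\big(\sqrt{\ln\ell}\,\ln\ln\ell\big),\qquad B\ge T\big(1-O(1/\ln\ell)\big).\tag{12}$$
Let $1/\delta$ be an integer.

*The process.* There are generations $g=0,\dots,N$. Generation $g$ starts with a set $\mathcal P_g$ of *parents*, each at price 1. The set $\mathcal P_0$ consists of one dimension, opened at price 1.

The parents of a nonempty generation play a tournament with ceiling $r$. If $g<N$, the following rules apply during this tournament.

1. When a parent's price first reaches an integer $k\in\{2,\dots,K\}$, a fresh active dimension is opened at price $1/q$. This is the parent's $k$-th *child*.
2. The child's price stays equal to $1/(kq)$ times its parent's price, until the parent first reaches $kq$.
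3. At that moment the child has price 1 and is *promoted*. It joins $\mathcal P_{g+1}$, and its price is frozen until that generation starts.

All steps other than openings remain fair. A child that is never promoted falls to zero with its parent. All children of a winner are promoted, because $Kq\le r$.

The winner of each generation, if there is one, waits at price $r$. After generation $N$, these winners play a final tournament with ceiling $B$.

*There are enough dimensions.* Let $Z_g$ be the number of dimensions opened before the tournament of generation $g$, so $Z_0=1$. A parent with maximum price $y$ opens at most $\min\{y,K\}$ children. By Lemma 4, generation $g$ therefore opens at most $K+dZ_g$ dimensions. Induction gives
$$Z_g\le K(d+2)^g\le r\qquad(0\le g\le N).$$
So fresh dimensions never run out, and each generation starts with total price at most its ceiling $r$.

*Realizability.* Group each parent with its never-promoted children. These groups partition the opened dimensions.

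Consider a group $J$ whose parent has maximum price $y\ge1$. If $J$ contains a child, then the parent is not a winner. When the parent first attains $y$, and after any opening triggered then, all members of $J$ are open and at their maxima. The children have distinct indices in $[2,y]$, so $C(J)=|J|\le y$. Thus the bundle $(J,\sum_{j\in J}X_j^*)$ was released. The same conclusion is immediate if $J$ contains no child.

It remains to check that these bundles fit together. By Lemma 4, the maxima within generation $g$ of its parents total at most $r+d|\mathcal P_g|$. Each never-promoted child has maximum below 1. At most $r$ dimensions are opened in all. Adding the final tournament, we obtain
$$\sum_jX_j^*\le(N+1)r+dr+B+(N+1)r\lceil\log_2(N+1)\rceil\le B+2dr=\theta R$$
for large $\ell$, because $N\log N=o(d)$. So the process is realizable.

*The ratio.* Within its generation, a parent's price is a martingale that starts at 1, moves by $\pm\delta$, and ends at $0$ or $r$. It therefore reaches each integer $y\in[1,r]$ with probability exactly $1/y$.

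In expectation, a parent in a generation $g<N$ thus opens $h$ children and promotes $h/q\ge1$ of them. Hence $\mathbb E|\mathcal P_g|=(h/q)^g$. The expected total opening price of all children is
$$W=\sum_{g=1}^N(h/q)^g\ge N.$$
As $\delta\to0$, Lemma 3 gives the lower bound
$$\frac{(1+\ln B)+W\big(1+\ln(qB)\big)}{1+W}\ \ge\ 1+\ln B+\frac N{N+1}\ln q.$$
The theorem now follows from (12). ∎

## 5 THE FRACTIONAL MODEL AND THE OPTIMAL RATIO

Divisible items need no size bound. The algorithm admits an item gradually, until the admission test fails.

> **Algorithm 2.** DisRP-F with $c=c_0$, on arrival of an item
>
> 1. **Decision:** If $P(0)\ge T$ or $F(0)>v$, set $x=0$. Otherwise take the largest $x\in[0,1]$ with $P(\sigma(x))\le T$ and $F(\sigma(x))\le v$.
> 2. **Discounted update:** Admit the fraction $x$, and set $z\leftarrow z+\sigma(x)\,a$.

**Theorem 5.** *In the fractional model with arbitrary item sizes, DisRP-F is feasible and has competitive ratio at most $c_0$.*

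*Proof.* We always have $\psi(z_j)\le T$, so Lemma 1 gives $u_j\le1$. During an update $G=v$, so Lemma 2 gives $D(x)\le c_0vx$. With $p_j$ and $y_i$ as in the proof of Theorem 1, it follows that $\sum_jp_j+\sum_iy_i\le c_0\,\mathsf{ALG}$.

The proof of (7) carries over. In Case 2, an item with $x_i<1$ was stopped at an admission cost of at least $v_i$, so $v_i\le\sum_ja_{i,j}p_j$. Items with $x_i=1$ are treated as before. ∎

**Corollary 6.** *For divisible or vanishingly small items, the following hold. All error terms are uniform in the remaining parameters.*

*(a) For every capacity vector and every $\theta\ge1$,*
$$\ln(\theta\alpha H)-2\le\mathsf{CR}^*\le\ln(\theta\alpha H)+4.$$

*(b) As $H\to\infty$,*
$$\ln(\theta\alpha H)-o(1)\le\mathsf{CR}^*\le\ln(\theta\alpha H)+1+o(1).$$

*(c) As $m\to\infty$, every capacity vector satisfies*
$$\mathsf{CR}^*\le1+\ln(\theta\alpha)+\ln\ln m+o(1).$$
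*Equality holds up to $o(1)$ whenever $C_1=\dots=C_{m-1}$. Such a vector exists for every $\alpha\ge m$.*

*Proof.* Theorems 1 and 5 give $\mathsf{CR}^*\le c_0$, and
$$c_0-\ln(TH)=1+\ln\Big(1+\frac1H\Big)+\frac{3\ln(1+H)}H.$$
This quantity is at most $1+4\ln2<4$, and it tends to 1 as $H\to\infty$.

For the lower bound in (a), use $1+\ln T$ when $H\le e^3$. Otherwise use (8), whose last two terms sum to more than $-1$. Those terms tend to zero as $H\to\infty$, which gives (b).

The upper bound in (c) follows from (3) and $H\le1+\ln m$. The matching lower bound is Theorem 3 with $\ell=m-1$. ∎

**Remark.** The second-order term depends on the shape of the capacity vector. For $C_k=2^{k-1}$ we have $H<2$, so $\mathsf{CR}^*=\ln(\theta\alpha)+O(1)$. For equal capacities, $\mathsf{CR}^*$ exceeds $1+\ln(\theta\alpha)$ by $\ln\ln m+o(1)$.

## 6 RELATED WORK

The closest work is that of Yang et al. [10], whose model we use. It followed an $O(m\log\theta)$ bound for multiple resources [11]. Sun et al. [9] and Amidu, Elbassioni and Gabor [1] allow departures and obtain logarithmic ratios up to constant factors. For online job assignment with reusable servers, Ekbatani et al. [7] identify the optimal leading constant of a logarithmic ratio in the reward and duration parameters. They also give an extension to network revenue management. We know of no earlier result that determines the ratio of OMdKP up to an additive constant or exhibits the term $\ln H$.

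Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [2]. The dual accounting in (7) follows the primal-dual method of Buchbinder and Naor [6]. Stopping once the collected value is large relative to $\theta\alpha$ parallels the saturated case of the analysis in [10]. Ratios polynomial in the problem parameters, with exponent about $1/b$ for $b$ units of supply, are familiar from multi-unit auctions [4, 5]. Theorem 4 is in that spirit. Our additions on the algorithmic side are the item-dependent discount and Lemma 1.

Inputs of steadily increasing value are the classical lower bound for one-way trading and online knapsack [8, 12]. The adversary of [10] uses increasingly wide items that share the smallest dimension. The bound $1+\ln T$ combines these two ideas. Lemma 3 rests on Yao's principle and the classical gambler's-ruin estimate, and it can be viewed as a dual certificate in the sense of Azar, Cohen and Roytman [3]. The further terms come from the staggered openings and the generations of Section 4.3.

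## 7 CONCLUSION

For small or divisible items, we determined the optimal competitive ratio of OMdKP up to an additive constant for every capacity vector. For equal capacities, the error vanishes as $m\to\infty$. Two questions remain open. One is to locate the ratio within the window of Corollary 6(b) for general capacities. The other is to find the optimal randomized ratio for large indivisible items.

## A PROOF OF THEOREM 4

Let $b=1/\varepsilon$ and $\gamma=\Gamma_\varepsilon(\ln T)$, so that $(1+\gamma\varepsilon)^{b-1}=T$. Suppose a deterministic algorithm has ratio at most $\gamma$. We use the bundles of Section 4.2 with $r=1$.

First release one item equal to an $\eta$-fraction of the bundle $(\{1\},1)$, where $0<\eta<\min\{\varepsilon,1/\gamma\}$. The algorithm must admit it, since the input could end there.

Then run stages $k=0,\dots,b-1$, with $y_k=(1+\gamma\varepsilon)^k\le T$. In stage $k$, release up to $b$ copies of an $\varepsilon$-fraction of the bundle $(\{1\},y_k)$. The stage ends as soon as one copy is admitted. At the start of stage $k$, the algorithm's profit is
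$$\eta+\varepsilon\sum_{i<k}y_i=\eta+\frac{y_k-1}\gamma<\frac{y_k}\gamma.$$
If it declined all $b$ copies, then $\mathsf{OPT}\ge y_k$ would violate its guarantee. So it admits one item in every stage. Its load in dimension 1 is then $\eta+b\varepsilon>1$, a contradiction. ∎
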